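# Transfer Learning for Kernel Ridge Regression without Negative Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel-based transfer method is usually said to avoid negative transfer if it converges no more slowly than kernel ridge regression (KRR) on the target data. This paper asks for the literal property: a risk that never exceeds that of KRR, whatever the target and the sources are, together with the fast rate when some sources are transferable. For Gaussian noise and risk at the design points, the answer depends on the number $p$ of functions that KRR leaves unpenalized. For $p\ge3$, we construct an estimator with both properties. For $p=0,1,2$, some excess risk must be tolerated, and the least amount is $e^{-\Lambda}$, $e^{-2\Lambda}$ and $\exp(-e^{\Lambda})$, respectively. We determine $\Lambda$, including its leading constant. Above this tolerance the full transfer rate is attainable, and below it no estimator gains appreciably from the sources. The estimator averages fits along an Ornstein–Uhlenbeck path that joins the debiased source fit to KRR.

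## 1 Introduction

Kernel ridge regression is a standard tool for nonparametric estimation, and when the target sample is small it is natural to borrow data from related studies. Wang, Wang, He and Feng (2023) study this problem when some sources lie within distance $h$ of the target in the norm of a reproducing kernel Hilbert space (RKHS). Their estimator $\mathcal A_h$-TKRR pools these sources and corrects the pooled fit by a second KRR on the target residuals. Their estimator SA-TKRR aggregates such fits with target-only KRR, to guard against negative sources.

This protection is a statement about rates. It allows the risk to exceed that of KRR by a constant factor and an additive remainder. Someone who already uses KRR may want to know that adding sources cannot increase the risk at all. For least squares, Stein shrinkage gives such a guarantee. KRR is a Bayes rule, however, so a gain at one target must be paid for at another. We ask how large this payment has to be if the gain is the full transfer rate.

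### 1.1 Our contributions

We allow KRR to leave a $p$-dimensional space unpenalized, as is usual for intercepts, linear trends and splines.

- *Methodology.* We show that no data-driven weighting of KRR and a debiased fit is free of negative transfer, unless it always returns KRR (Proposition 3.1). We then propose OU-TKRR, which averages along a curved path between the two fits. It needs neither sample splitting nor knowledge of the transferable sources.
- *Finite-sample theory.* An exact identity bounds the excess risk of OU-TKRR over KRR by a chosen tolerance $\varepsilon$, which may be zero if $p\ge3$ (Theorem 4.1). Theorems 4.2 and 4.3 locate the threshold in $\varepsilon$ that separates full transfer from none.
- *Rates.* Under the smoothness and capacity conditions of Wang et al. (2023), OU-TKRR attains their transfer rate (Corollaries 4.5 and 4.6). For smoothness $r>1/2$, the least tolerance that permits this is shown below.

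| $p$ | Example | Least tolerance |
|---|---|---|
| $0$ | plain KRR | $e^{-\Lambda}$ |
| $1$ | KRR with an intercept | $e^{-2\Lambda}$ |
| $2$ | cubic smoothing spline | $\exp(-e^{\Lambda})$ |
| $\ge3$ | KRR with an intercept and two or more linear terms | $0$ |

Here $\Lambda=(\tfrac12+o(1))\,n\lambda\,|f^{(0)}|_*^2$, where $n$ is the target sample size, $\lambda$ is the ridge parameter, and $|f^{(0)}|_*$ is the RKHS norm of the target modulo the unpenalized space.

### 1.2 Related works

The closest classical result is due to Cohen (1966). A symmetric linear smoother with eigenvalues in $[0,1]$ is admissible exactly when at most two eigenvalues equal one. It is therefore known that *some* uniform improvement on KRR exists if and only if $p\ge3$. The standard improvement shrinks the unpenalized coordinates and saves at most $p$ units of risk, whereas the total risk typically grows as a power of $n$. We show that three such coordinates suffice to save almost all of the risk when the sources are good, and we quantify the obstruction when $p\le2$.

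Estimators that use auxiliary data and dominate a target-only estimator are given by Green and Strawderman (1991), Chen, Owen and Shi (2015), and Wang and Lin (2026). They concern parametric benchmarks such as sample means and least squares. For linear smoothers, aggregation gives oracle inequalities with leading constant one (Leung and Barron, 2006; Dalalyan and Salmon, 2012; Bellec, 2018). Bounds of this type charge each candidate the logarithm of its inverse prior weight. Giving KRR the weight $1-\varepsilon$ thus adds a multiple of $\log(1/\varepsilon)$ to the transfer bound. This never allows $\varepsilon=0$, and at the tolerances in the table the added term exceeds the entire minimax risk of the target-only problem. Chakraborty and Maity (2026) study a different cost, that of adapting to unknown source biases.

Several of our tools are classical. We use the risk formula of Stein (1981) and the link between admissibility and recurrent diffusions found by Brown (1971). Green functions appear as priors in Komaki (2006), and George (1986) combines shrinkage targets by adding marginal densities. The lower bound uses the method of Blyth (1951). Doing well at chosen points under a uniform risk constraint is a formulation that goes back to Hodges and Lehmann (1952) and Bickel (1983).

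### 1.3 Paper organization

Section 2 gives the setting, Section 3 the estimator, and Section 4 the guarantees. Section 5 concludes. All proofs are in the Supplemental Material that follows.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\rho$ for the norm of $L_2(\rho)$, and $\operatorname{ran}$ for the range of a matrix. The normal density with mean $a$ and covariance $\Sigma$ is $\varphi(\cdot;a,\Sigma)$, and $\varphi_\theta=\varphi(\cdot;\theta,I)$. For a function $f$, the vector of its values at the target covariates $x_1,\dots,x_n$ is $f(X)$. The constant $C$ may change from line to line.

### 2.2 Reproducing kernel and the target-only estimator

Let $\mathcal H_K$ be a separable RKHS with $K(x,x)\le\kappa^2$. Let $\mathcal V$ be a space of functions of dimension $p\ge0$ whose restriction to the design also has dimension $p$. Given responses $y\in\mathbb R^n$ and $\lambda>0$, KRR minimizes
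$$
|y-v(X)-g(X)|^2+n\lambda\|g\|_K^2,\qquad v\in\mathcal V,\ g\in\mathcal H_K. \tag{1}
$$
See Wahba (1990), and Bing and Wang (2026) for recent theory with linear terms.

Let $P$ be the orthogonal projection onto $\{v(X):v\in\mathcal V\}$, let $\mathbf K$ be the Gram matrix, and put $T=(I-P)\mathbf K(I-P)/n$. The fitted vector is $Ay$ and the minimum in (1) is $y^\top By$, where
$$
A=P+T(T+\lambda I)^{-1},\qquad B=I-A.
$$
The null space of $B$ is $\operatorname{ran}P$. Its other eigenvalues $b_i$ lie in $[\lambda/(\kappa^2+\lambda),1]$. The vectors $f(X)$ with $f\in\mathcal V+\mathcal H_K$ form exactly $\operatorname{ran}A$.

### 2.3 Multi-source, target model and safety measure

The target responses are
$$
y=\theta+\xi,\qquad \theta=f^{(0)}(X),
$$
where $\xi$ is standard normal and independent of the design and of $m$ source datasets. Any known noise variance reduces to this case by scaling. Until Section 4.2 we condition on the design and the sources, and assume nothing else about them. Define
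$$
R(\hat\theta,\theta)=E|\hat\theta-\theta|^2,\qquad R_0(\theta)=R(Ay,\theta).
$$
An estimator is **$\varepsilon$-safe** if
$$
R(\hat\theta,\theta)\le R_0(\theta)+\varepsilon\quad\text{for all }\theta\in\operatorname{ran}A.
$$
Thus a $0$-safe estimator has no negative transfer. Throughout, $0\le\varepsilon\le1/e$.

Two quantities determine what a safe estimator can achieve. The first is
$$
G_0(\varepsilon)=\varepsilon^{-1},\quad G_1(\varepsilon)=\varepsilon^{-1/2},\quad G_2(\varepsilon)=\log(1/\varepsilon),\quad G_p(\varepsilon)=1\ \ (p\ge3).
$$
For the second, let $q_\infty$ be the centered normal density on $\operatorname{ran}B$ with precision $B$. It is the marginal density of $y_\perp=(I-P)y$ under the Gaussian prior associated with KRR. The Kullback–Leibler divergence of the true law of $y_\perp$ from $q_\infty$ is
$$
\mathcal I=\mathcal I(\theta)=\frac12\Big\{\theta^\top B\theta+\sum_{b_i>0}(b_i-1-\log b_i)\Big\}.
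$$

## 3 Safe Transfer Learning for Kernel Ridge Regression

We start from candidates $(s_j,\gamma_j)$, $j=1,\dots,M$. The vector $s_j$ holds the predictions at the target design of any model fitted to source data, and $\gamma_j\ge\lambda$ is a debiasing parameter. Put
$$
\Sigma_{j,0}=I+nP+T/\gamma_j,\qquad \hat\theta_{j,0}=y-\Sigma_{j,0}^{-1}(y-s_j).
$$
For $p=0$ this equals $s_j+T(T+\gamma_jI)^{-1}(y-s_j)$, which is the debiasing step of $\mathcal A_h$-TKRR.

### 3.1 Transfer learning by weighting two fits

Pretests, positive-part Stein weights and two-point aggregates all choose a point on the segment between two fits. Such a rule cannot remove negative transfer, for any $p$.

**Proposition 3.1 (Weighting is not safe).** *Suppose $T\ne0$, $s_j\in\operatorname{ran}A$ and $\gamma_j>\lambda$. Let $w:\mathbb R^n\to[0,1]$ be measurable. If $(1-w(y))Ay+w(y)\hat\theta_{j,0}$ is $0$-safe, then $w=0$ almost everywhere.*

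### 3.2 Transfer learning along an Ornstein–Uhlenbeck path

Run the diffusion $dY_t=-BY_t\,dt+\sqrt2\,dW_t$ from the initial density $\varphi(\cdot;s_j,\Sigma_{j,0})$. Its density at time $t$ is $q_{j,t}=\varphi(\cdot;a_{j,t},\Sigma_{j,t})$, where
$$
a_{j,t}=e^{-tB}s_j,\qquad
\Sigma_{j,t}=I+(n+2t)P+T\Big\{\frac{e^{-2tB}}{\gamma_j}+\frac{I-e^{-2tB}}{\lambda}\Big\}. \tag{2}
$$
All these matrices commute, and $\Sigma_{j,t}\succeq I$. The fit
$$
\hat\theta_{j,t}=y-\Sigma_{j,t}^{-1}(y-a_{j,t})
$$
is the debiased fit at $t=0$ and tends to $Ay$ as $t\to\infty$.

> **Algorithm 1: OU-TKRR**
>
> **Input:** target data, $\lambda$, the candidates, and a tolerance $\varepsilon$, which must be positive if $p\le2$.
>
> 1. **Weighting step.** Give the pair $(j,t)$ the weight $e^{-\varepsilon t/2}q_{j,t}(y)/q(y)$, where
> $$q(y)=\sum_{j=1}^M\int_0^\infty e^{-\varepsilon t/2}q_{j,t}(y)\,dt.$$
> 2. **Averaging step.** Let $\hat\theta_\varepsilon$ be the weighted average of the $\hat\theta_{j,t}$. Equivalently, $\hat\theta_\varepsilon=y+\nabla\log q(y)$.
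>
> **Output:** $\hat\theta_\varepsilon$. If all $s_j\in\operatorname{ran}A$, also return its interpolant $\hat f_\varepsilon=v+g$ with $v\in\mathcal V$ and least $\|g\|_K$.

After one eigendecomposition, only one-dimensional integrals remain. The role of $p$ is visible here. The diffusion reaches equilibrium in the penalized directions and is a Brownian motion in the other $p$. Hence $q_{j,t}(y)$ decays like $t^{-p/2}$, which is integrable without discounting exactly when $p\ge3$.

## 4 Theoretical Guarantees

### 4.1 Finite-sample bounds for OU-TKRR

**Theorem 4.1 (Safety).** *For every $\theta\in\mathbb R^n$ and all candidates,*
$$
R(\hat\theta_\varepsilon,\theta)=R_0(\theta)+\varepsilon-E|\hat\theta_\varepsilon-Ay|^2-2E\frac{\sum_jq_{j,0}(y)}{q(y)}.
$$
*Thus OU-TKRR is $\varepsilon$-safe. If $p\ge3$ and $\varepsilon=0$, its risk is strictly below that of KRR for every target and all source data.*

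We next show that safety is compatible with a large gain. Define
$$
D=\min_j\mathrm{KL}(\varphi_\theta\,\|\,q_{j,0}),\qquad
N=\max\{3,\,n,\,M,\,1+\kappa^2/\lambda,\,|\theta|,\,\max_j|s_j|\}.
$$
The quantity $D$ is small when some source fit needs little debiasing.

**Theorem 4.2 (Upper bound).** *There is a universal constant $C$ with the following property. If $p\ge3$, or if*
$$
\log G_p(\varepsilon)\le\mathcal I-91\big(\sqrt{\mathcal I\log N}+D+\log N\big), \tag{3}
$$
*then*
$$
R(\hat\theta_\varepsilon,\theta)\le C(D+\log N).
$$

The bound does not deteriorate as $\varepsilon$ decreases, as long as (3) holds. The next theorem shows that the leading term $\mathcal I$ in (3) cannot be improved by any method.

**Theorem 4.3 (Lower bound).** *Let $p\le2$, $\theta\in\operatorname{ran}A$ and $x>0$. If*
$$
\log G_p(\varepsilon)\ge\mathcal I+2\sqrt{\mathcal Ix}+2x,
$$
*then every $\varepsilon$-safe estimator satisfies*
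$$
R(\hat\theta,\theta)\ge R_0(\theta)-23\,e^{-x/2}\{R_0(\theta)+1\}.
$$
*This remains true if the risk, both here and in the definition of safety, is averaged over source data drawn from any fixed law.*

The lower bound applies even if a source supplies the vector $\theta$ exactly.

### 4.2 Convergence rates and the optimal tolerance

We now use the random-design model of Wang et al. (2023). Source $k$ has $n_k$ observations and regression function $f^{(k)}$. All observations are independent, and all covariates have law $\rho$. Let $L_K$ be the integral operator of $K$, and put
$$
\mathcal A_h=\{1\le k\le m:\|f^{(k)}-f^{(0)}\|_K\le h\},\qquad n_{\mathcal A}=\sum_{k\in\mathcal A}n_k.
$$

**Assumption 4.4.** There are constants $Q$, $\alpha\in(0,1]$ and $r\in[1/2,1]$ such that:

1. $\operatorname{Tr}\{L_K(L_K+uI)^{-1}\}\le Qu^{-\alpha}$ for all $u>0$.
2. $f^{(k)}=L_K^rg^{(k)}$ with $\|g^{(k)}\|_\rho\le Q$ for $k=0,\dots,m$.
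3. Given the covariates, the source noise is centered and has variance at most $Q$.
4. $\mathcal V$ is fixed, consists of bounded functions, and almost surely has dimension $p$ on the design.

Take $\lambda=n^{-1/(2r+\alpha)}$. For each nonempty $\mathcal A\subseteq\{1,\dots,m\}$, let $\hat f^{\mathcal A}$ be plain KRR on the pooled sources in $\mathcal A$, with parameter $n_{\mathcal A}^{-1/(2r+\alpha)}$. The candidates are the pairs $(\hat f^{\mathcal A}(X),2^i\lambda)$ with $\lambda\le2^i\lambda\le1$. Let $h$ be any number with
$$
0\le h\le n^{-\frac{2r-1}{4r+2\alpha}},\qquad n_{\mathcal A_h}\ge n. \tag{4}
$$
Outside this range, the rate of Wang et al. is no faster than the target-only rate. The estimator does not use $h$, and both $h$ and the sources may vary with $n$. Set
$$
\Psi_n=(n_{\mathcal A_h}+n)^{-\frac{2r}{2r+\alpha}}+h^{\frac{2\alpha}{1+\alpha}}n^{-\frac1{1+\alpha}}+\frac{m+\log n}{n}.
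$$
The first two terms are the squared-error rate of $\mathcal A_h$-TKRR with known $\mathcal A_h$.

**Corollary 4.5 (The transfer rate without negative transfer).** *Suppose Assumption 4.4 and (4) hold, and let $p\ge3$ and $\varepsilon=0$. Averaging over the design and the sources,*
$$
n^{-1}E\,R(\hat\theta_0,\theta)\le C\Psi_n,
$$
*where $C$ depends only on $p,\kappa,Q,\alpha,r$. For fixed $m$, also $\|\hat f_0-f^{(0)}\|_\rho^2=O_P(\Psi_n)$.*

To treat $p\le2$, define
$$
|f|_*=\min\{\|g\|_K:\ f-g\text{ equals an element of }\mathcal V\ \rho\text{-a.e.}\},\qquad
\Lambda_n=\tfrac12n\lambda|f^{(0)}|_*^2.
$$

**Corollary 4.6 (Sharp threshold).** *Suppose Assumption 4.4 and (4) hold with $r>1/2$ and $p\le2$. Fix $m$, $\eta\in(0,1)$ and a target with $|f^{(0)}|_*>0$.*

*(a) If $\log G_p(\varepsilon_n)\le(1-\eta)\Lambda_n$, then both $n^{-1}R(\hat\theta_{\varepsilon_n},\theta)$ and $\|\hat f_{\varepsilon_n}-f^{(0)}\|_\rho^2$ are $O_P(\Psi_n)$.*

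*(b) If $\log G_p(\varepsilon_n)\ge(1+\eta)\Lambda_n$, then there is $c=c(\eta)>0$ such that, with probability tending to one, every $\varepsilon_n$-safe estimator has risk at least $R_0(\theta)-e^{-c\Lambda_n}$.*

Solving $\log G_p(\varepsilon)=\Lambda$ gives the table in Section 1.1. The user need not know $|f^{(0)}|_*$, since any choice with $\log G_p(\varepsilon_n)=o(n\lambda)$ eventually satisfies (a).

**Remark 1.** If the eigenvalues of $L_K$ are of order $i^{-1/\alpha}$, then $R_0(\theta)\ge cn^{\alpha/(2r+\alpha)}$ with probability tending to one (Section S6). With fixed $m$ and sufficiently large and close sources, $n\Psi_n$ is of order $\log n$. OU-TKRR then reduces the risk from a power of $n$ to a logarithm.

## 5 Conclusion

With three unpenalized directions, KRR can be replaced by an estimator that is better at every target and attains the transfer rate when the sources are close. With fewer, the same rate requires a positive tolerance, whose threshold we have determined. The exact safety guarantee assumes Gaussian target noise of known variance and a ridge parameter chosen without the target responses. It concerns risk at the design points, and in $L_2(\rho)$ we have proved only the convergence rate. Exact comparisons in that norm, or against cross-validated KRR, remain open.

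## Supplemental Material

### S1 A Gaussian lemma

**Lemma S1.** *Let $y=\theta+\xi$ with $\xi$ standard normal, and let $0\prec U\preceq I$. Put*
$$
F=\log\frac{\varphi(y;a,U^{-1})}{\varphi_\theta(y)},\qquad J=-EF,\qquad \ell=|y-U(y-a)-\theta|^2.
$$
*Then:*

*(a) $E\ell\le4J$.*

*(b) For $x>0$, each of $F+J$ and $-(F+J)$ exceeds $2\sqrt{Jx}+x$ with probability at most $e^{-x}$.*

*(c) $E\exp(F/2+\ell/16)\le1$.*

*Proof.* Diagonalize $U$, with eigenvalues $u_i$, and let $d=\theta-a$. Since $u-1-\log u\ge(1-u)^2/2$ on $(0,1]$,
$$
J=\frac12\sum_i(u_i-1-\log u_i+u_id_i^2)\ge\sum_i\Big\{\frac{(1-u_i)^2}4+\frac{u_i^2d_i^2}2\Big\}. \tag{5}
$$
As $\ell=\sum_i\{(1-u_i)\xi_i-u_id_i\}^2$, part (a) follows.

Next, $F+J=\sum_i\{\frac12(1-u_i)(\xi_i^2-1)-u_id_i\xi_i\}$. For $|z|<1$, the log moment generating function of a summand is
$$
-\frac{z(1-u)}2-\frac12\log\{1-z(1-u)\}+\frac{z^2u^2d^2}{2\{1-z(1-u)\}}
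\le\frac{z^2}{1-|z|}\Big\{\frac{(1-u)^2}4+\frac{u^2d^2}2\Big\}.
$$
By (5) the sum is at most $z^2J/(1-|z|)$, and Chernoff's bound gives (b).

For (c), it suffices to treat one coordinate. Direct integration gives
$$
Ee^{F/2}=\Big(\frac{2\sqrt u}{1+u}\Big)^{1/2}\exp\Big\{-\frac{ud^2}{4(1+u)}\Big\}.
$$
Under the law tilted by $e^{F/2}$, the variable $(1-u)\xi-ud$ is normal with mean $\mu=-2ud/(1+u)$ and variance $v=2(1-u)^2/(1+u)$. The tilted mean of $e^{\ell/16}$ is therefore
$$
(1-v/8)^{-1/2}\exp\Big\{\frac{\mu^2}{16(1-v/8)}\Big\}.
$$
Since $(1-u)^2\le4(1-\sqrt u)^2$, we have $1-v/8\ge2\sqrt u/(1+u)$. Also $1-v/8\ge3/4$, so the exponent is at most $\mu^2/12\le ud^2/\{6(1+u)\}$. The product of the two displays is thus at most one. ∎

We write $F_\infty$ for the variable $F$ of the lemma on $\operatorname{ran}B$, with $U=B$ and $a=0$. Its mean is $-\mathcal I$, and part (a) gives
$$
R_0(\theta)\le p+4\mathcal I. \tag{6}
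$$
We also use the standard fact that a prior with marginal density $g$ has posterior mean $y+\nabla\log g(y)$.

### S2 Proof of Proposition 3.1

Let $H=\Sigma_{j,0}^{-1}-B$. Since $\gamma_j>\lambda$, it is positive definite on $\operatorname{ran}A$ and zero on $\ker A$, and $H\preceq I$. Hence, for some $c\in\operatorname{ran}A$,
$$
v(y):=\hat\theta_{j,0}-Ay=-H(y-c).
$$
The flow of this vector field is $\Phi_t(y)=c+e^{-tH}(y-c)$. For $\vartheta\in\operatorname{ran}A$, define
$$
V_t(y)=\exp\big\{\vartheta^\top(\Phi_t(y)-c)-\tfrac12\Phi_t(y)^\top A\Phi_t(y)\big\},\qquad g_t(y)=e^{-y^\top By/2}V_t(y).
$$
Then $\partial_tV_t=v^\top\nabla V_t$. The function $g_t$ is a multiple of a normal density with precision $B+Ae^{-2tH}\preceq I$, and it is standard normal along $\ker A$. It is therefore the marginal of a multiple of a Gaussian prior on $\operatorname{ran}A$. The posterior mean is $Ay+\nabla\log V_t$.

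Integrating the safety inequality against this prior gives
$$
0\ge\int\big(w^2|v|^2-2w\,v^\top\nabla\log V_t\big)g_t\ge-2\frac d{dt}\int wg_t.
$$
Consequently $\int wg_0\le\int g_t$ for all $t\ge0$.

Let $e$ be a unit eigenvector of $T$ with positive eigenvalue, so that $He=\chi e$ with $\chi>0$. For $\tau\ge1$, take $\vartheta=\pm\tau e$ and $t=\chi^{-1}\log\tau$. Then
$$
g_t(y)\le\exp\big\{|e^\top(y-c)|-\tfrac12y^\top By-\tfrac12|P\Phi_t(y)|^2\big\}.
$$
The integral over $\operatorname{ran}B$ is a constant, and that over $\operatorname{ran}P$ is at most $Ce^{pt}$. For both signs, it follows that
$$
\int w(y)\,e^{-|y|^2/2}e^{\pm\tau e^\top(y-c)}\,dy\le C\tau^{p/\chi}.
$$
If $w>0$ on a set of positive measure, one of the two left sides grows exponentially in $\tau$. This is a contradiction. ∎

### S3 Proof of Theorem 4.1

By (2), $\dot a_{j,t}=-Ba_{j,t}$ and $\dot\Sigma_{j,t}=2I-2B\Sigma_{j,t}$. Hence
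$$
\partial_tq_{j,t}=\Delta q_{j,t}+(By)^\top\nabla q_{j,t}+q_{j,t}\operatorname{Tr}B.
$$
Since $\Sigma_{j,t}\succeq I$ and $\det\Sigma_{j,t}\ge(1+t)^p$, the function $q_{j,t}$ and its first two derivatives in $y$ are bounded by $C(1+t)^{-p/2}$. This bound is integrable against $e^{-\varepsilon t/2}$ if $\varepsilon>0$ or $p\ge3$. We may thus differentiate under the integral and integrate by parts in $t$, obtaining
$$
\Delta q+(By)^\top\nabla q+q\operatorname{Tr}B=\frac\varepsilon2q-\sum_jq_{j,0}. \tag{7}
$$

The field $\zeta=\nabla\log q$ is an average of the vectors $-\Sigma_{j,t}^{-1}(y-a_{j,t})$. It grows at most linearly, and its derivatives grow at most quadratically. Gaussian integration by parts therefore gives
$$
R(\hat\theta_\varepsilon,\theta)=n+E\{2\Delta q/q-|\zeta|^2\},\qquad R_0(\theta)=n-2\operatorname{Tr}B+E|By|^2.
$$
Substituting (7), the difference of the two risks is
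$$
\varepsilon-2E\frac{\sum_jq_{j,0}}q-E|By+\zeta|^2.
$$
Finally, $By+\zeta=\hat\theta_\varepsilon-Ay$. ∎

### S4 Proof of Theorem 4.2

Put $L=\log N\ge1$. Let $F_{j,t}$ and $\ell_{j,t}=|\hat\theta_{j,t}-\theta|^2$ be the variables of Lemma S1 for $q_{j,t}$, and set $Z_{j,t}=F_{j,t}/2+\ell_{j,t}/16$. Let $j_*$ attain $D$. Each direction of $\operatorname{ran}P$ contributes at least $(\log2-\frac12)/2$ to $D$, so $p\le11D$.

If $p\ge3$ and (3) fails, then $\mathcal I\le C(D+L)$, and the result follows from Theorem 4.1 and (6). We therefore assume (3).

*Step 1: a good event.* Each of the following five inequalities fails with probability at most $N^{-4}$:
$$
|\xi|\le4N,\qquad |P\xi|^2\le2p+16L,\qquad \sum_j\int_0^{N^2+1}e^{Z_{j,t}}dt\le N^8,
$$
$$
F_{j_*,0}\ge-2D-8L,\qquad F_\infty\le-\mathcal I+4\sqrt{\mathcal IL}+4L.
$$
The first two follow from $Ee^{\chi_k^2/4}=2^{k/2}$. The third follows from Lemma S1(c) and Markov's inequality. The last two follow from Lemma S1(b) with $x=4L$. In Steps 2–4, all five are assumed to hold.

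*Step 2: regularity in time.* Drop the indices and write $U=\Sigma^{-1}$, so that $\dot U=2U(B-U)$. We have $|y-a|\le6N$, $|\dot a|\le N$, $\|B-U\|\le1$ and $\ell\le100N^2$. Moreover,
$$
\dot F=\operatorname{Tr}(B-U)-(y-a)^\top U(B-U)(y-a)+(y-a)^\top U\dot a. \tag{8}
$$
Thus $|\dot F|\le43N^2$. The time derivative of $\hat\theta_{j,t}$ has norm at most $13N$, so $|\dot\ell|\le260N^2$ and $|\dot Z|\le43N^2$.

Since $43N^2\le N^6$, both $F$ and $Z$ change by at most one over a time interval of length $N^{-6}$. Integrating over such intervals gives
$$
\frac{q(y)}{\varphi_\theta(y)}\ge N^{-6}e^{F_{j_*,0}-2}\ge e^{-2D-16L},\qquad
Z_{j,t}\le15L\quad(t\le N^2). \tag{9}
$$

*Step 3: short times.* Put $\ell_*=8(2D+51L)$. If $t\le N^2$ and $\ell_{j,t}>\ell_*$, then (9) gives $F_{j,t}\le30L-\ell_*/8$. The total weight of these pairs is at most
$$
MN^2\exp(30L-\ell_*/8+2D+16L)\le N^{-2}.
$$

*Step 4: long times.* The density $q_{j,t}$ factors over $\operatorname{ran}P$ and $\operatorname{ran}B$. On $\operatorname{ran}B$,
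$$
U-B=UBT(\lambda^{-1}-\gamma_j^{-1})e^{-2tB}.
$$
On this subspace we therefore have $\|U-B\|\le e^{-t/N}$ and $|\dot a|\le Ne^{-t/N}$. By (8), the logarithm of this factor has time derivative at most $43N^2e^{-t/N}$ in absolute value. The factor tends to $q_\infty(y_\perp)$, and $43N^3e^{-N}\le58$. Hence it is at most $e^{58}q_\infty(y_\perp)$ for $t\ge N^2$.

The factor on $\operatorname{ran}P$ is at most $(2\pi t)^{-p/2}$. Consequently
$$
e^{F_{j,t}}\le t^{-p/2}\exp(58+p+8L+F_\infty)\qquad(t\ge N^2).
$$
For every $p$, we have $\int_1^\infty e^{-\varepsilon t/2}t^{-p/2}dt\le3G_p(\varepsilon)$. By (9) and (3), the total weight of the times $t\ge N^2$ is at most
$$
\exp\big\{\log G_p(\varepsilon)-\mathcal I+4\sqrt{\mathcal IL}+13D+89L\big\}\le N^{-2}.
$$

*Step 5: conclusion.* On the good event, Jensen's inequality gives
$$
|\hat\theta_\varepsilon-\theta|^2\le\ell_*+2N^{-2}\cdot100N^2=\ell_*+200.
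$$
We always have $|\hat\theta_\varepsilon-\theta|\le2|\xi|+2N$. By Cauchy–Schwarz, the complement of the good event contributes at most $(CN^4\cdot5N^{-4})^{1/2}\le C$ to the risk. ∎

### S5 Proof of Theorem 4.3

It suffices to treat $\varepsilon>0$, because a $0$-safe estimator is $\varepsilon$-safe for every $\varepsilon$. If the risk is averaged over sources, each integral involving $\hat\theta$ below includes that average.

Identify $\operatorname{ran}P$ with $\mathbb R^p$ and define
$$
w(z)=\begin{cases}
1,&p=0,\\
\min\{1,e^{-\sqrt\varepsilon(|z|-1)}\},&p=1,\\
\min\{1,(1-4\log|z|/\log(1/\varepsilon))_+\},&p=2.
\end{cases}
$$
For $p=0$, integration over $\mathbb R^p$ means evaluation at its single point. In the three cases, $\int w^2$ is at most $1$, $2+\varepsilon^{-1/2}$ and $\pi\varepsilon^{-1/2}$, while $\int|\nabla w|^2$ equals $0$, $\sqrt\varepsilon$ and $8\pi/\log(1/\varepsilon)$. Hence
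$$
2\varepsilon\int w^2+16\int|\nabla w|^2\le\frac{409}{G_p(\varepsilon)}. \tag{10}
$$

Let $\Pi$ be the finite measure on $\operatorname{ran}A$ that is the product of $w^2(z-P\theta)\,dz$ and the centered normal law with covariance $T/\lambda$. Its marginal is
$$
q_\Pi(y)=(w^2*\varphi_0)(Py-P\theta)\,q_\infty(y_\perp).
$$
Its posterior mean is $\theta_\Pi=Ay+\nabla\log(w^2*\varphi_0)(Py-P\theta)$. By Cauchy–Schwarz,
$$
|\nabla(w^2*\varphi_0)|^2\le4(w^2*\varphi_0)(|\nabla w|^2*\varphi_0),
$$
so $\int|\theta_\Pi-Ay|^2q_\Pi\le4\int|\nabla w|^2$.

The $\Pi$-integrated risk of any estimator exceeds that of $\theta_\Pi$ by its squared $L_2(q_\Pi)$ distance from $\theta_\Pi$. Since $\int R_0\,d\Pi<\infty$, safety yields
$$
\int|\hat\theta-\theta_\Pi|^2q_\Pi\le\varepsilon\int w^2+4\int|\nabla w|^2.
$$
Combining these two bounds with (10),
$$
\int|\hat\theta-Ay|^2q_\Pi\le409/G_p(\varepsilon). \tag{11}
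$$

For $p=1,2$, we have $w=1$ on the unit ball, so
$$
(w^2*\varphi_0)(z)\ge\varphi_0(z)\int_{|u|\le1}\cosh(z^\top u)e^{-|u|^2/2}du\ge\varphi_0(z).
$$
Thus $q_\Pi\ge e^{F_\infty}\varphi_\theta$, and this also holds for $p=0$. By Lemma S1(b), the event $\Omega=\{F_\infty\ge-\mathcal I-2\sqrt{\mathcal Ix}-x\}$ has probability at least $1-e^{-x}$ under $\theta$. The hypothesis and (11) give
$$
E\big[|\hat\theta-Ay|^2\mathbf 1_\Omega\big]\le409e^{-x}.
$$
Since $Ay-\theta$ is Gaussian, $E|Ay-\theta|^4\le3R_0^2$. Two applications of Cauchy–Schwarz now give
$$
R(\hat\theta,\theta)\ge E\big[|Ay-\theta|^2\mathbf 1_\Omega\big]-2\sqrt{409R_0}\,e^{-x/2}
\ge R_0-e^{-x/2}\big(\sqrt3R_0+41\sqrt{R_0}\big).
$$
The last bracket is at most $23(R_0+1)$. ∎

### S6 Proofs for Section 4.2

We use one published concentration bound (Rudi, Canas and Rosasco, 2013, Lemma 3.6). Let $\hat L_K=\nu^{-1}\sum_iK_{x_i}\otimes K_{x_i}$ for $\nu\ge2$ independent draws from $\rho$. If $\tau\ge27\kappa^2\nu^{-1}\log\nu$, then with probability at least $1-\nu^{-2}$,
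$$
L_K+\tau I\preceq2(\hat L_K+\tau I). \tag{12}
$$
For $\tau\ge\|L_K\|$ this inequality always holds.

**The source fits.** We follow the usual integral-operator argument (Smale and Zhou, 2007). Fix $\mathcal A$, and put
$$
\nu=n_{\mathcal A},\quad \tau=\nu^{-1/(2r+\alpha)},\quad \bar f=\sum_{k\in\mathcal A}\frac{n_k}{\nu}f^{(k)},\quad f_\tau=(L_K+\tau I)^{-1}L_K\bar f.
$$
Assumption 4.4 gives $\|f_\tau\|_K\le C$ and $\|f_\tau-\bar f\|_\rho\le C\tau^r$. Also $\hat f^{\mathcal A}-f_\tau=(\hat L_K+\tau I)^{-1}S$, where
$$
S=\nu^{-1}\sum_i\{y_i-f_\tau(x_i)\}K_{x_i}-\tau f_\tau
$$
and the sum runs over the pooled sample. The summands are independent and $ES=0$. Therefore
$$
E\|(L_K+\tau I)^{-1/2}S\|_K^2\le C\tau^{-\alpha}/\nu=C\tau^{2r}.
$$
On the event (12),
$$
\|\hat f^{\mathcal A}-f_\tau\|_\rho^2+\tau\|\hat f^{\mathcal A}-f_\tau\|_K^2\le4\|(L_K+\tau I)^{-1/2}S\|_K^2.
$$
Since $2r+\alpha>1$, this event fails with probability at most $C\nu^{-2}$. In that case we use $\|\hat f^{\mathcal A}\|_K^2\le(\nu\tau)^{-1}\sum_iy_i^2$, whose mean given the covariates is at most $C\nu$. Altogether,
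$$
E\|\hat f^{\mathcal A}-\bar f\|_\rho^2\le Cn_{\mathcal A}^{-\frac{2r}{2r+\alpha}},\qquad E\|\hat f^{\mathcal A}\|_K^2\le C. \tag{13}
$$
In particular $E\max_j|s_j|^2\le C2^mn$, and so $E\log N\le C(m+\log n)$.

**The divergence $D$.** Eigenvalue interlacing, the identity $\log(1+\mu/\gamma)=\int_\gamma^\infty\frac{\mu}{\mu+u}\frac{du}u$, and Jensen's inequality for concave trace functions give
$$
E\log\det(I+T/\gamma)\le\int_\gamma^\infty Qu^{-\alpha}\frac{du}u=\frac Q\alpha\gamma^{-\alpha}. \tag{14}
$$
Take $\mathcal A=\mathcal A_h$, so that $\delta=f^{(0)}-\bar f$ has $\|\delta\|_K\le h\le1$. Write $|z|_T^2=z^\top T^+z/n$, where $T^+$ is the pseudoinverse. For $z\in\operatorname{ran}A$, this is the least value of $\|g\|_K^2$ among interpolants $v+g$ of $z$. Hence
$$
\delta(X)^\top(I+nP+T/\gamma)^{-1}\delta(X)\le\kappa^2h^2+n\gamma h^2.
$$
Now decompose $\theta-\hat f^{\mathcal A}(X)=\delta(X)+(\bar f-\hat f^{\mathcal A})(X)$. The source fit is independent of the target design. The formula for $J$ in (5), together with (13) and (14), shows that for every grid value $\gamma$,
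$$
ED\le C\big\{1+\log n+\gamma^{-\alpha}+n\gamma h^2+n\,n_{\mathcal A_h}^{-2r/(2r+\alpha)}\big\}.
$$
By (4), $\min\{1,(nh^2)^{-1/(1+\alpha)}\}\ge\lambda$. Choosing $\gamma$ within a factor of two of this number gives
$$
E(D+\log N)\le Cn\Psi_n. \tag{15}
$$

**Passing to $L_2(\rho)$.** Let $v_1,\dots,v_p$ be an $L_2(\rho)$-orthonormal basis of $\mathcal V$. Apply (12) to the bounded kernel $K'=K+\sum_iv_i\otimes v_i$ with $\tau=Cn^{-1}\log n$. For $u=v+g$, it gives $\|u\|_\rho^2\le2|u(X)|^2/n+\tau\|u\|_{K'}^2$. Moreover,
$$
\|u\|_{K'}^2\le\|v\|_\rho^2+\|g\|_K^2\le2\|u\|_\rho^2+(1+2\kappa^2)\|g\|_K^2.
$$
With probability tending to one, we thus have, for all $v\in\mathcal V$ and $g\in\mathcal H_K$,
$$
\|v+g\|_\rho^2\le\frac4n|(v+g)(X)|^2+\frac{C\log n}n\|g\|_K^2. \tag{16}
$$
With $U=\Sigma_{j,t}^{-1}$, we can write $\hat\theta_{j,t}=Ua_{j,t}+(I-U)(\theta+\xi)$, where $0\preceq I-U\preceq A$. All matrices involved commute with $T$, so
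$$
|\hat\theta_\varepsilon|_T\le\max_{\mathcal A}\|\hat f^{\mathcal A}\|_K+\|f^{(0)}\|_K+|A\xi|_T.
$$
By (14), $E|A\xi|_T^2\le C\lambda^{-1-\alpha}/n\le C$. For fixed $m$, (13) then shows $|\hat\theta_\varepsilon|_T=O_P(1)$, and (16) yields
$$
\|\hat f_\varepsilon-f^{(0)}\|_\rho^2\le\frac4n|\hat\theta_\varepsilon-\theta|^2+O_P\Big(\frac{\log n}n\Big). \tag{17}
$$

**Proof of Corollary 4.5.** Combine Theorem 4.2 with (15) and (17). ∎

**Proof of Corollary 4.6.** We first show that $\mathcal I/\Lambda_n\to1$ in probability. The sum in $\mathcal I$ lies between $0$ and $\log\det(I+T/\lambda)$. By (14) it is $O_P(\lambda^{-\alpha})$, which is $o_P(n\lambda)$ because $r>1/2$.

Let $(v_n,g_n)$ minimize (1) with $y$ replaced by $\theta$. Almost surely,
$$
n\lambda\|g_n\|_K^2\le\theta^\top B\theta\le n\lambda|f^{(0)}|_*^2,
$$
and the residual sum of squares obeys the same upper bound. By (16), $\|f^{(0)}-g_n-v_n\|_\rho\to0$ in probability.

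Fix $0\le b<|f^{(0)}|_*$. The $L_2(\rho)$ distance from $f^{(0)}-g$ to $\mathcal V$ is convex and continuous in $g$, and it is positive on the weakly compact ball $\{\|g\|_K\le b\}$. Its minimum over that ball is therefore positive. Hence $\|g_n\|_K>b$ with probability tending to one, which proves $\mathcal I/\Lambda_n\to1$.

By (4) and (15), $D+\log N=O_P(\lambda^{-\alpha})=o_P(\Lambda_n)$. In case (a), condition (3) thus holds with probability tending to one, and Theorem 4.2, (15) and (17) give the claim. In case (b), Theorem 4.3 applies with $x=\eta^2\Lambda_n/16$, again with probability tending to one. By (6), $R_0=O_P(\Lambda_n)$, so the claim holds with $c=\eta^2/64$. ∎

**Proof of Remark 1.** By (12) with $\tau=\lambda$, at least $c\lambda^{-\alpha}$ eigenvalues of $\mathbf K/n$ exceed $\lambda$. By interlacing, $T$ has at most $p$ fewer such eigenvalues. Each contributes at least $1/4$ to $\operatorname{Tr}A^2\le R_0(\theta)$. ∎
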